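\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cn}{\mathsf{C}(n)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ricc}{Ricc}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Conditional Bias Bound for Ensemble
Kalman-Bucy Filters with a Contractive, Isotropically Observed Signal}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
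\end{center}

\begin{abstract}
In this article we give a short, self-contained proof of a theorem of Crisan, Del Moral, Jasra and
Ruzayqat: the sample mean of the vanilla or deterministic ensemble Kalman-Bucy filter with $N$
members has conditional bias of order $1/N$ in every $\LL_n$, uniformly in time. The assumptions are
theirs: the model is linear and Gaussian, the drift matrix has negative logarithmic norm, and the
observation information matrix is a positive multiple of the identity. We show that the bias is a
Wiener integral, whose kernel is controlled by the mean square error of the sample covariance, and
we bound that error with a single Lyapunov function. The constant is explicit, and $N\geq5$
suffices for all $n$ at once. Under the same assumptions we recover the conditional bias and
$\LL_n$-error rates of the log-normalization constant estimate.
\end{abstract}

\section{Introduction}

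In a filtering problem one seeks the law of a hidden signal given noisy observations. For linear and
Gaussian models in continuous time the answer is the Kalman-Bucy filter; see for instance
\cite{BC09}. Its covariance matrix is expensive to propagate in high dimension, and the ensemble
Kalman-Bucy filter (EnKBF) replaces it by the sample covariance of $N$ interacting particles.

The sample mean of these particles fluctuates around the Kalman-Bucy mean at scale $N^{-1/2}$.
Crisan, Del Moral, Jasra and Ruzayqat \cite[Theorem 2.4]{CDJR} showed that its conditional bias,
given the observations, is only $\mathcal{O}(1/N)$ in each $\LL_n$, uniformly in time and for $N$
sufficiently large. Their theorem concerns the vanilla and the deterministic EnKBF when the signal
is contractive and isotropically observed, which is condition \eqref{eq:H} below. They use it to
study an estimate of the log-normalization constant.

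Their proof, the only one of this theorem that we know, imports three results. The first is the
time-uniform $\LL_n$-error bound for the sample mean of Del Moral and Tugaut \cite{DT}, which rests
on moment estimates for the trace of the sample covariance and on a Foster-Lyapunov lemma. The
second is the bias and fluctuation theorem for matrix Riccati diffusions of Bishop and Del Moral
\cite[Theorem 2.3]{BD19}, obtained from a second order expansion of the Riccati flow. The third is
the stability theory of the Kalman-Bucy semigroup, reviewed in \cite{BD23}. The last two are
designed to cover unstable signals, which the theorem excludes.

Our proof of the theorem starts from the particle equations and uses none of these three results.
The article contains the following.
\begin{enumerate}
\item Under \eqref{eq:H}, a bound on the error of the sample covariance from one application of
It\^o's formula. We append a small multiple of the trace to the error as an extra coordinate, and the
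cubic terms cancel. No preliminary moment estimate is needed.
\item Under \eqref{eq:H} and for $N\geq5$, a formula for the conditional bias as a Wiener integral.
The bias is therefore Gaussian, so second moments suffice, and no error bound for the sample mean is
needed. With 1.\ this proves the theorem, with an explicit constant.
\item Under \eqref{eq:H}, the rates of \cite{CDJR} for the log-normalization constant at time $t$:
$\mathcal{O}((t+\sqrt t)/N)$ for the conditional bias when $N\geq5$, and
$\mathcal{O}(\sqrt{t/N}+t/N)$ for the $\LL_n$-error when $N\geq8n-3$.
\item As a supplement, the corresponding time-uniform rates $1/N$ and $1/\sqrt N$ for the transport
EnKBF, for an observable model with nondegenerate initial law and $N$ larger than the state
dimension. Here alone we quote a stability estimate for the exact Kalman-Bucy filter.
\end{enumerate}

Several ingredients come from earlier work. The equations for the sample mean and covariance, which
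we rederive, are those of \cite[Theorem 3.1]{DT} and \cite[eq.~(15)]{TM}. The use of \eqref{eq:H}
for pathwise contraction, and of the trace as a Lyapunov function, goes back to \cite{DT}. The view
of the filtering error as an Ornstein-Uhlenbeck process with independent random coefficients appears
in \cite[Section 1.2.1]{BD19}. The splitting of the bias into a covariance bias and a product of two
fluctuations is that of \cite{CDJR}. We have not found elsewhere the cancellation in 1.\ or the
formula in 2. Among related results, Taghvaei and Mehta \cite{TM} give explicit error bounds for the
scalar deterministic EnKBF. In discrete time, uniform bias bounds are proved in \cite{DH} for scalar
models and in \cite{DNR} for multivariate sample covariances.

Section \ref{sec:model} sets up the model and contains the whole proof of the theorem. Section
\ref{sec:nc} draws the consequences for the normalizing constant.

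\section{The Model, the Algorithms and their Bias}\label{sec:model}

\subsection{The Kalman-Bucy Filter}

The signal $X_t\in\mathbb{R}^{r_1}$ and the observation $Y_t\in\mathbb{R}^{r_2}$ satisfy
\[
dX_t=AX_t\,dt+R_1^{1/2}dW_t,\qquad dY_t=CX_t\,dt+R_2^{1/2}dV_t,\qquad Y_0=0.
\]
Here $R_1,R_2$ are positive definite, $(W,V)$ is a standard Brownian motion, and $X_0$ is an
independent Gaussian vector with covariance $P_0\geq0$. Let $(\Fa_t)$ be the filtration of $Y$ and
put
\[
H=C'R_2^{-1/2},\qquad S=HH',\qquad \ricc(Q)=AQ+QA'-QSQ+R_1 .
\]
The conditional mean $\widehat X_t$ and covariance $P_t$ of $X_t$ given $\Fa_t$ solve
\[
d\widehat X_t=A\widehat X_t\,dt+P_tH\,dI_t,\qquad \partial_tP_t=\ricc(P_t),
\]
where the innovation $I_t=R_2^{-1/2}(Y_t-\int_0^tC\widehat X_s\,ds)$ is a standard
$(\Fa_t)$-Brownian motion \cite{BC09}.

Let $\mu(A)$ be the largest eigenvalue of $(A+A')/2$. The hypothesis of \cite[Theorem 2.4]{CDJR},
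which we assume everywhere except in Section \ref{sec:transport}, is
\begin{equation}\label{eq:H}
S=\sigma\,Id\ \text{ for some }\sigma>0,\qquad a:=-\mu(A)>0. \tag{H}
\end{equation}
We set $\rho=\tr R_1$ and $\theta=\max(\tr P_0,\rho/a)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product (the
Frobenius ones for matrices), $\|\cdot\|_{\rm op}$ for the operator norm, and
$\|Z\|_n=\EE(\|Z\|^n)^{1/n}$. Every Gaussian vector $\gamma$, centred or not, satisfies
\begin{equation}\label{eq:gauss}
\|\gamma\|_n\leq\sqrt n\,\|\gamma\|_2,\qquad n\geq1 .
\end{equation}
This is clear for $n\leq2$. For $n>2$, Minkowski's inequality in $\LL_{n/2}$ reduces it to one
coordinate, where it holds because a standard normal variable has $\LL_n$-norm at most $\sqrt{n-1}$.

\subsection{Ensemble Kalman-Bucy Filters}

Let $(\xi_0^i,W^i,V^i)_{1\leq i\leq N}$ be independent copies of $(X_0,W,V)$, independent of
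$(X,Y)$, and let $\Na$ be the $\sigma$-field they generate. The vanilla EnKBF ($\kappa=1$) and the
deterministic EnKBF \cite{SO} ($\kappa=0$) are
\begin{equation}\label{eq:enkbf}
d\xi^i_t=A\xi_t^i\,dt+R_1^{1/2}dW_t^i
+p_tC'R_2^{-1}\Big[dY_t-C\Big(m_t+\frac{1+\kappa}{2}\,\zeta_t^i\Big)dt-\kappa R_2^{1/2}dV_t^i\Big],
\end{equation}
where
\[
m_t=\frac1N\sum_{i}\xi_t^i,\qquad \zeta^i_t=\xi^i_t-m_t,\qquad
p_t=\frac1{N-1}\sum_i\zeta_t^i(\zeta_t^i)' .
\]
We study
\[
\eps_t=m_t-\widehat X_t,\qquad
\widehat\eps_t=\EE(m_t\mid\Fa_t)-\widehat X_t,\qquad D_t=p_t-P_t,\qquad \tau_t=\tr p_t .
\]

Put $B^i=(W^i,V^i)$, $\overline B=N^{-1}\sum_iB^i$, and let $G_t$ be the block matrix
$[R_1^{1/2},\,-\kappa p_tH]$, so that $G_tG_t'=R_1+\kappa p_tSp_t$. Averaging over $i$ splits
\eqref{eq:enkbf} into
\begin{align}
d\zeta_t^i&=\Big(A-\frac{1+\kappa}2\,p_tS\Big)\zeta^i_t\,dt+G_t\,d(B^i_t-\overline B_t),
\label{eq:zeta}\\
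d\eps_t&=(A-p_tS)\eps_t\,dt+G_t\,d\overline B_t+D_tH\,dI_t. \label{eq:eps}
\end{align}
The system \eqref{eq:zeta} is closed and has polynomial coefficients, so it has a unique strong
solution up to an explosion time. Lemma \ref{lem:key} will rule out explosion. Given that solution,
\eqref{eq:eps} is a linear equation.

Since $\sum_i\zeta^i_t=0$ and $B^i_t-\overline B_t$ has covariance $(1-1/N)\,t\,Id$, the product
rule shows that $p_t$ has drift $Ap_t+p_tA'-(1+\kappa)p_tSp_t+G_tG_t'$. More precisely,
\begin{equation}\label{eq:p}
dp_t=\ricc(p_t)\,dt+dM_t,\qquad
dM_t=\frac1{N-1}\sum_{i,j}\big[g_t^j(\zeta^i_t)'+\zeta_t^i(g_t^j)'\big]\,dB_t^{i,j},
\end{equation}
where $M_0=0$, the $g^j_t$ are the columns of $G_t$, and the $B^{i,j}$ are the coordinates of $B^i$.
The drift of $D_t$ is
\begin{equation}\label{eq:polar}
\ricc(p_t)-\ricc(P_t)=(A-p_tS)D_t+D_t(A-P_tS)' .
\end{equation}

For $s\leq t$ define the transition matrices $\Phi_{s,t}$ (random) and $\Ea_{s,t}$ (deterministic)
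by
\[
\partial_t\Phi_{s,t}=(A-p_tS)\Phi_{s,t},\qquad \partial_t\Ea_{s,t}=(A-P_tS)\Ea_{s,t},\qquad
\Phi_{s,s}=\Ea_{s,s}=Id .
\]
By \eqref{eq:H}, for every vector $x$ and every symmetric $Q\geq0$,
\begin{equation}\label{eq:contract}
\langle x,(A-QS)x\rangle\leq-a\|x\|^2,\qquad\text{and hence}\qquad
\|\Phi_{s,t}\|_{\rm op},\ \|\Ea_{s,t}\|_{\rm op}\leq e^{-a(t-s)} .
\end{equation}

\subsection{The Sample Covariance}

For the vanilla filter, the noise in \eqref{eq:p} has variance of order $\tau_t\|p_t\|^2/N$, which
is cubic in $p_t$. The drift of $\tau_t^2$ contains the product $\tau_t\|p_t\|^2$ with a negative
sign. We weight the trace so that the two cancel.

\begin{lem}\label{lem:key}
Assume \eqref{eq:H}. Let $n\geq2$ and $N\geq4n-3$, and put
\[
\delta=2\sqrt{\frac{n-1}{N-1}}\leq1,\qquad Z_t=(D_t,\delta\tau_t),\qquad
\|Z_t\|^2=\|D_t\|^2+\delta^2\tau_t^2 .
\]
Then \eqref{eq:zeta} does not explode, $\EE(M_t)=0$ for all $t$, and
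\[
\sup_{t\geq0}\|Z_t\|_n\leq\max\big(\|Z_0\|_n,\ \delta\rho/a\big).
\]
\end{lem}

\begin{proof}
We omit the time index. Let $b$ be the drift of $Z$, and let $q$ be the sum of the quadratic
variation rates of its coordinates. From \eqref{eq:polar}, \eqref{eq:contract} and
$\tr\ricc(p)\leq-2a\tau+\rho-\sigma\|p\|^2$ we get
\begin{equation}\label{eq:drift}
\langle Z,b\rangle\leq-2a\|Z\|^2+\delta^2\tau\,(\rho-\sigma\|p\|^2).
\end{equation}
The norm and the absolute trace of a matrix $g\zeta'+\zeta g'$ are both at most $2\|g\|\|\zeta\|$.
Moreover $\sum_i\|\zeta^i\|^2=(N-1)\tau$ and $\sum_j\|g^j\|^2=\rho+\kappa\sigma\|p\|^2$. Thus
\eqref{eq:p} gives
\begin{equation}\label{eq:noise}
\frac{n-1}2\,q\leq\frac{n-1}2\cdot\frac{4(1+\delta^2)}{N-1}\,\tau\,(\rho+\sigma\|p\|^2)
\leq\delta^2\tau\,(\rho+\sigma\|p\|^2).
\end{equation}
The Hessian of $z\mapsto\|z\|^n$ is at most $n(n-1)\|z\|^{n-2}Id$. Add \eqref{eq:drift} and
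\eqref{eq:noise}, use $\delta\tau\leq\|Z\|$, and put $y=\delta\rho/a$. By It\^o's formula the drift
of $\|Z\|^n$ is at most
\[
n\|Z\|^{n-2}\Big(\langle Z,b\rangle+\frac{n-1}2\,q\Big)
\leq2a\,n\|Z\|^{n-1}\big(y-\|Z\|\big)\leq2a\big(y^n-\|Z\|^n\big),
\]
the last step by convexity of $x\mapsto x^n$. With $T_k=\inf\{t:\tau_t\geq k\}$ it follows that
\begin{equation}\label{eq:stopped}
\EE\big(e^{2a(t\wedge T_k)}\|Z_{t\wedge T_k}\|^n\big)\leq\EE(\|Z_0\|^n)+(e^{2at}-1)\,y^n .
\end{equation}
The left side is at least $(\delta k)^n\,\mathbb{P}(T_k\leq t)$, so there is no explosion. Fatou's
lemma then gives the stated bound.

Finally, $p_{t\wedge T_k}$ is bounded in $\LL_2$ by \eqref{eq:stopped}, and
$\int_0^t\|\ricc(p_s)\|\,ds$ is integrable because $\ricc$ is quadratic. By \eqref{eq:p}, the
centred variables $M_{t\wedge T_k}$, $k\geq1$, are uniformly integrable. Hence $\EE(M_t)=0$.
\end{proof}

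The theorem needs only $n=2$, so let $N\geq5$. The initial ensemble is a Gaussian sample, so that
\begin{equation}\label{eq:wishart}
p_0\overset{\rm law}{=}\frac1{N-1}\sum_{i=1}^{N-1}\gamma_i\gamma_i',\qquad
\gamma_i\ \text{independent, centred and Gaussian with covariance }P_0.
\end{equation}
As $\EE(\|\gamma_1\|^4)=(\tr P_0)^2+2\|P_0\|^2$ and $\|P_0\|\leq\tr P_0\leq\theta$, we have
\[
\EE(D_0)=0,\qquad \EE(\|D_0\|^2)\leq\frac{2\theta^2}{N-1},\qquad
\EE(\tau_0^2)\leq\theta^2+\frac{2\theta^2}{N-1}\leq\frac32\,\theta^2 .
\]
The lemma, with $\delta^2=4/(N-1)$, now yields $\sup_t\EE(\tau_t^2)<\infty$ and
\begin{equation}\label{eq:v}
v:=\sup_{t\geq0}\EE(\|D_t\|^2)\leq\frac{8\theta^2}{N-1}\leq\frac{10\,\theta^2}N .
\end{equation}

\subsection{Conditional Bias of the Mean}

Let $N\geq5$, and let $\Aa\subset\Na$ be generated by the vectors $\zeta_0^i$ and the whole paths
$B^i-\overline B$. By \eqref{eq:zeta}, the processes $p$, $D$, $G$ and $\Phi$ are $\Aa$-measurable.
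The mean of an i.i.d.\ Gaussian sample is uncorrelated with the deviations from it, and so is
independent of them. Therefore $\Aa$, $\eps_0$, $\overline B$ and $Y$ are independent. Given $\Aa$,
equation \eqref{eq:eps} has deterministic coefficients, and its solution is
\begin{equation}\label{eq:voc}
\eps_t=\Phi_{0,t}\,\eps_0+\int_0^t\Phi_{s,t}G_s\,d\overline B_s+\int_0^t\Phi_{s,t}D_sH\,dI_s .
\end{equation}
All three terms are square integrable, by \eqref{eq:contract} and Lemma \ref{lem:key}. The first two
have mean zero given $\Aa\vee\Fa_t$. For the third we use the rule
\begin{equation}\label{eq:fubini}
\EE\Big(\int_0^tf_s\,dI_s\Bigm|\Fa_t\Big)=\int_0^t\EE(f_s\mid\Fa_s)\,dI_s ,
\end{equation}
valid for square integrable $(\Na\vee\Fa_s)$-progressive $f$. It holds for step processes because
$\Na$ is independent of $Y$, and it extends by the It\^o isometry. Since $\Phi_{s,t}D_s$ is
$\Na$-measurable, we obtain
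\begin{equation}\label{eq:wiener}
\widehat\eps_t=\int_0^tK_{s,t}H\,dI_s,\qquad K_{s,t}:=\EE(\Phi_{s,t}D_s).
\end{equation}
The kernel is deterministic, so $\widehat\eps_t$ is a centred Gaussian vector.

It remains to bound $K_{s,t}$ in terms of $v$. In \eqref{eq:polar}, write
$A-p_tS=A-P_tS-\sigma D_t$. Taking expectations in \eqref{eq:p} then gives a linear equation for
$\EE(D_s)$ with initial value $0$, whose solution is
\[
\EE(D_s)=-\sigma\int_0^s\Ea_{u,s}\,\EE(D_u^2)\,\Ea_{u,s}'\,du .
\]
The same substitution in the equation for $\Phi_{s,t}$ gives
$\Phi_{s,t}=\Ea_{s,t}-\sigma\int_s^t\Ea_{u,t}D_u\Phi_{s,u}\,du$, whence
\[
K_{s,t}=\Ea_{s,t}\,\EE(D_s)-\sigma\int_s^t\Ea_{u,t}\,\EE(D_u\Phi_{s,u}D_s)\,du .
\]
By \eqref{eq:contract} and the Cauchy-Schwarz inequality,
\[
\|\EE(D_s)\|\leq\frac{\sigma v}{2a},\qquad
\|K_{s,t}\|\leq\sigma v\Big(\frac1{2a}+t-s\Big)e^{-a(t-s)} .
\]
As $HH'=\sigma\,Id$, the It\^o isometry gives
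\[
\|\widehat\eps_t\|_2^2=\sigma\int_0^t\|K_{s,t}\|^2ds
\leq\sigma^3v^2\int_0^\infty\Big(\frac1{2a}+u\Big)^2e^{-2au}\,du=\frac{5\sigma^3v^2}{8a^3}.
\]
Insert \eqref{eq:v}, apply \eqref{eq:gauss}, and note that $10\sqrt{5/8}<8$. This completes the
proof of the following statement, which contains \cite[Theorem 2.4]{CDJR}.

\begin{theorem}\label{theo:main}
Assume \eqref{eq:H} and let $N\geq5$. For both filters in \eqref{eq:enkbf}, the conditional bias
$\EE(m_t\mid\Fa_t)-\widehat X_t$ is a centred Gaussian vector, and for every $n\geq1$
\[
\sup_{t\geq0}\ \EE\Big(\big\|\EE(m_t\mid\Fa_t)-\widehat X_t\big\|^n\Big)^{1/n}
\leq\frac{8\sqrt n\,(\sigma/a)^{3/2}\,\theta^2}{N},\qquad
\theta=\max\Big(\tr P_0,\frac{\tr R_1}{a}\Big).
\]
\end{theorem}

\section{Application to the Normalizing Constant}\label{sec:nc}

From now on $\Cn$ is a finite constant that depends only on $n$ and the model, and may change from
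line to line.

\subsection{Estimation}

The log-normalization constant is
\[
U_t=\int_0^t\langle C\widehat X_s,R_2^{-1}dY_s\rangle
-\frac12\int_0^t\langle\widehat X_s,S\widehat X_s\rangle\,ds .
\]
The estimate $U_t^N$ of \cite{CDJR} is the same expression with $m_s$ in place of $\widehat X_s$.
As in that paper, substituting $dY_s=C\widehat X_s\,ds+R_2^{1/2}dI_s$ gives
\begin{equation}\label{eq:U}
U_t^N-U_t=\int_0^t\langle H'\eps_s,dI_s\rangle-\frac12\int_0^t\|H'\eps_s\|^2\,ds .
\end{equation}
We therefore need the error bound for the sample mean of \cite{DT}, quoted as
\cite[Theorem 2.1]{CDJR}. It follows quickly from Section \ref{sec:model}.

\begin{lem}\label{lem:mean}
Assume \eqref{eq:H}, and let $n\geq2$ and $N\geq4n-3$. Both filters in \eqref{eq:enkbf} satisfy
$\sup_{t\geq0}\|\eps_t\|_n\leq\Cn/\sqrt N$.
\end{lem}

\begin{proof}
By the Marcinkiewicz-Zygmund inequality, an average of $k$ independent copies of a centred variable
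in $\LL_n$ has $\LL_n$-norm $\mathcal{O}(k^{-1/2})$. So \eqref{eq:wishart} gives
\begin{equation}\label{eq:init}
\|D_0\|_n\leq\Cn/\sqrt N,\qquad\|\tau_0\|_n\leq\Cn .
\end{equation}
Lemma \ref{lem:key} extends both bounds to all times. Given $\Aa$, the three terms of
\eqref{eq:voc} are independent, centred and Gaussian. Apply \eqref{eq:gauss} conditionally on $\Aa$,
and then Minkowski's inequality in $\LL_{n/2}$. Since $\|G_s\|^2\leq\rho+\sigma\tau_s^2$, we get
\[
\|\eps_t\|_n^2\leq n\,\big\|\EE(\|\eps_t\|^2\mid\Aa)\big\|_{n/2}
\leq\frac{n\tr P_0}N+n\int_0^te^{-2a(t-s)}
\Big(\frac{\rho+\sigma\|\tau_s\|_n^2}N+\sigma\|D_s\|_n^2\Big)ds ,
\]
which is at most $\Cn/N$.
\end{proof}

\subsection{Conditional Bias}

Let $n\geq1$ and $\widehat U_t=\EE(U_t^N\mid\Fa_t)$. By \eqref{eq:U} and \eqref{eq:fubini},
\[
\widehat U_t-U_t=\int_0^t\langle H'\widehat\eps_s,dI_s\rangle
-\frac12\int_0^t\EE(\|H'\eps_s\|^2\mid\Fa_t)\,ds .
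\]
Conditioning on $\Fa_t$ integrates out the variables that generate $\Na$. When those variables are
held fixed instead, $\eps_s$ is Gaussian, by \eqref{eq:voc}. Minkowski's integral inequality and
\eqref{eq:gauss} thus give, for $s\leq t$,
\[
\big\|\EE(\|\eps_s\|^2\mid\Fa_t)\big\|_n
\leq\EE\Big[\EE(\|\eps_s\|^{2n}\mid\Na)^{1/n}\Big]\leq2n\,\|\eps_s\|_2^2 .
\]
We bound the stochastic integral in $\LL_{2n}$ by the Burkholder-Davis-Gundy and Minkowski
inequalities, and arrive at
\begin{equation}\label{eq:Ubias}
\|\widehat U_t-U_t\|_n\leq\Cn\Big[\Big(\int_0^t\|\widehat\eps_s\|_{2n}^2\,ds\Big)^{1/2}
+\int_0^t\|\eps_s\|_2^2\,ds\Big].
\end{equation}
Theorem \ref{theo:main} and the case $n=2$ of Lemma \ref{lem:mean} now give
\cite[Corollary 3.1]{CDJR}, with a threshold on $N$ that does not depend on $n$.

\begin{cor}
Assume \eqref{eq:H}. For both filters in \eqref{eq:enkbf} and all $n\geq1$, $N\geq5$, $t\geq0$,
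\[
\|\widehat U_t-U_t\|_n\leq\Cn\,\frac{t+\sqrt t}{N}.
\]
\end{cor}

\subsection{\texorpdfstring{$\LL_n$}{Ln}-Error}

Next we recover \cite[Proposition 3.1]{CDJR}. We do not treat its finite-horizon variant
\cite[Proposition 3.2]{CDJR}, which has different hypotheses.

\begin{prop}
Assume \eqref{eq:H}. For both filters in \eqref{eq:enkbf} and all $n\geq1$, $N\geq8n-3$, $t\geq0$,
\[
\|U_t^N-U_t\|_n\leq\Cn\Big(\sqrt{\frac tN}+\frac tN\Big).
\]
\end{prop}

\begin{proof}
The Burkholder-Davis-Gundy and Minkowski inequalities, applied to \eqref{eq:U}, give
\begin{equation}\label{eq:Uerr}
\|U_t^N-U_t\|_n\leq\Cn\Big[\Big(\int_0^t\|\eps_s\|_{2n}^2\,ds\Big)^{1/2}
+\int_0^t\|\eps_s\|_{2n}^2\,ds\Big].
\end{equation}
Now use Lemma \ref{lem:mean} with exponent $2n$.
\end{proof}

\subsection{The Transport Filter}\label{sec:transport}

A third filter is studied in \cite{CDJR}. It lies outside Theorem \ref{theo:main}, but the same
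representation handles it. We drop \eqref{eq:H} and consider
\begin{equation}\label{eq:transport}
d\xi_t^i=A\xi_t^i\,dt+\tfrac12R_1p_t^{-1}\zeta_t^i\,dt
+p_tC'R_2^{-1}\big[dY_t-C(m_t+\tfrac12\zeta_t^i)\,dt\big].
\end{equation}
We quote one deterministic fact \cite[eq.~(2.13)]{BD23}. If $(A,C)$ is observable and $R_1>0$, there
are $c,\alpha>0$ with the following property. For every solution of $\partial_tQ_t=\ricc(Q_t)$ with
$Q_0\geq0$, the transition matrix of $s\mapsto A-Q_sS$ from time $0$ to time $t$ has norm at most
$c\,(1+\|Q_0\|)\,e^{-\alpha t}$.

\begin{prop}
Let $(A,C)$ be observable, $P_0>0$ and $N>r_1$. For the filter \eqref{eq:transport} and all
$n\geq1$,
\[
\sup_{t\geq0}\|\widehat U_t-U_t\|_n\leq\frac{\Cn}N,\qquad
\sup_{t\geq0}\|U_t^N-U_t\|_n\leq\frac{\Cn}{\sqrt N}.
\]
\end{prop}

\begin{proof}
Almost surely $p_0>0$. From $\partial_t\zeta^i_t=(A+\frac12R_1p_t^{-1}-\frac12p_tS)\zeta_t^i$ we
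get $\partial_tp_t=\ricc(p_t)$, so $p_t$ stays finite and positive definite. Equations
\eqref{eq:eps} and \eqref{eq:voc} hold with $G=0$, and \eqref{eq:polar} gives
$D_s=\Phi_{0,s}D_0\Ea_{0,s}'$. Put
\[
J_t=\int_0^t\Ea_{0,s}'H\,dI_s,\qquad O_t=\EE(J_tJ_t')=\int_0^t\Ea_{0,s}'S\,\Ea_{0,s}\,ds .
\]
Then
\[
\eps_t=\Phi_{0,t}(\eps_0+D_0J_t),\qquad
\Phi_{0,t}=\Ea_{0,t}-\int_0^t\Phi_{s,t}D_sS\,\Ea_{0,s}\,ds=\Ea_{0,t}-\Phi_{0,t}D_0O_t .
\]
By the quoted estimate, $O_t$ is bounded and
$\|\Phi_{0,t}\|_{\rm op}\leq c\,(1+\|p_0\|)e^{-\alpha t}$. The variables $\eps_0$, $p_0$ and $Y$
are independent, and $\eps_0$ and $D_0$ are centred. Hence
\begin{equation}\label{eq:tbias}
\widehat\eps_t=\EE(\Phi_{0,t}D_0)\,J_t=-\EE(\Phi_{0,t}D_0O_tD_0)\,J_t .
\end{equation}
The bounds \eqref{eq:init} and $\|\eps_0\|_n\leq\Cn/\sqrt N$ concern only the initial sample, and
hold for all $N\geq2$. H\"older's inequality therefore gives, for every $n\geq1$,
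\[
\|\eps_t\|_n\leq\Cn\,e^{-\alpha t}/\sqrt N,\qquad\|\widehat\eps_t\|_n\leq\Cn\,e^{-\alpha t}/N .
\]
Since $\eps_t$ is again Gaussian given $\Na$, the derivations of \eqref{eq:Ubias} and
\eqref{eq:Uerr} apply unchanged. These two inequalities give the result.
\end{proof}

\begin{rem}
We depart from the arXiv version of \cite{CDJR} in three respects here. The factor $\frac12$ in
front of $R_1p_t^{-1}$ is absent from \cite[eq.~(14)]{CDJR}; without it, $p_t$ solves the Riccati
equation with $2R_1$ in place of $R_1$. We take $N>r_1$ because $p_0$ has rank at most $N-1$.
Finally, we do not use the identity $\widehat\eps_t=0$ of \cite[eq.~(17)]{CDJR}. By
\eqref{eq:tbias} it fails for an i.i.d.\ initial ensemble when $r_1=1$ and $t>0$. The rates stated
there are unaffected.
\end{rem}

\end{document}
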